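# A short proof of the performance bound for Approximate Optimistic Policy Iteration

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the performance bound for discounted Markov decision processes stated by Thiery and Scherrer (2010) and proved by Scherrer and Thiery (2010). A single convex potential reduces the theorem to the scalar recursion $\phi_{k+1}\le\gamma\phi_k+2\epsilon$.

The original proof bounds three sequences in turn, with weight-dependent constants that cancel only at the end. Scherrer et al. (2012) and Bertsekas (2018, Section 2.5.2) keep that plan. The simplest earlier proof we know is that of Efroni et al. (2018, Theorem 9; 2019), written for geometric weights or a single nonzero weight, in a setting that also allows lookahead and inexact greedy steps. It builds a second run of the algorithm with shifted initialization and errors, and argues that both runs produce the same policies. One induction then controls the sign of the Bellman error of the second run, and another bounds its distance to the optimum. The proof below needs no second run, no sign condition and no separate recursion for the Bellman error. It also makes no computation with the weights.

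**Theorem 1 (Performance bound; Thiery and Scherrer, 2010)**

*Consider a finite Markov decision process with discount factor $\gamma\in[0,1)$, and nonnegative weights $(\lambda_n)_{n\ge1}$ of sum $1$. Starting from any $Q_0$, suppose that for each $k\ge0$ the policy $\pi_{k+1}$ is greedy with respect to $Q_k$ and*

$$Q_{k+1}=\sum_{n\ge1}\lambda_n(B_{\pi_{k+1}})^nQ_k+\epsilon_{k+1},\qquad \|\epsilon_{k+1}\|_\infty\le\epsilon .$$

*Then*

$$\limsup_{k\to\infty}\|Q^*-Q^{\pi_k}\|_\infty\le\frac{2\gamma}{(1-\gamma)^2}\,\epsilon .$$

## Proof

**Notations and idea of the proof.** The Bellman operator of a policy $\pi$ is $B_\pi Q=r+\gamma P_\pi Q$, where $P_\pi$ is a stochastic matrix. Its iterates converge to its fixed point $Q^\pi$. An optimal policy $\pi^*$ has value $Q^*=Q^{\pi^*}\ge Q^\pi$ for all $\pi$. A policy $\pi$ that is greedy with respect to $Q$ satisfies $B_\pi Q\ge B_{\pi'}Q$ for all $\pi'$. Writing $\max$ for the largest entry of a vector, we have

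$$\max(B_\pi Q-B_\pi Q')\le\gamma\max(Q-Q'). \tag{1}$$

We measure progress with the potential

$$\Phi_\pi(Q)=(1-\gamma)\max(Q^*-Q)+\max(Q-B_\pi Q).$$

Three properties can be read off this definition:

- **(a)** $\Phi_\pi$ is convex, since both terms are maxima of affine functions of $Q$.
- **(b)** $\Phi_\pi$ is $2$-Lipschitz for $\|\cdot\|_\infty$, since its terms are Lipschitz with constants $1-\gamma$ and $1+\gamma$.
- **(c)** For fixed $Q$, a greedy policy minimizes $\Phi_\pi(Q)$, since it maximizes $B_\pi Q$.

Let $\phi_k=\Phi_{\pi_{k+1}}(Q_k)$. Fix $k\geq 0$ and write $\pi=\pi_{k+1}$. The idea is that the first application of $B_\pi$ to $Q_k$ contracts the potential by $\gamma$, and further applications cannot increase it.

**An upper bound on the potential.** For every $Q$, Equation 1 with $Q'=B_\pi Q$ gives

$$\Phi_\pi(B_\pi Q)\le(1-\gamma)\max(Q^*-B_\pi Q)+\gamma\max(Q-B_\pi Q). \tag{2}$$

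Inserting $\max(Q^*-B_\pi Q)\le\max(Q^*-Q)+\max(Q-B_\pi Q)$ in Equation 2 yields

$$\Phi_\pi(B_\pi Q)\le\Phi_\pi(Q). \tag{3}$$

At $Q=Q_k$, greediness and Equation 1 give $Q^*-B_\pi Q_k\le B_{\pi^*}Q^*-B_{\pi^*}Q_k\le\gamma\max(Q^*-Q_k)$. Inserting this in Equation 2 instead yields

$$\Phi_\pi(B_\pi Q_k)\le\gamma\phi_k. \tag{4}$$

**Conclusion of the proof.** By Equations 3 and 4, all the vectors $(B_\pi)^nQ_k$, $n\ge1$, lie in the set $\{Q:\Phi_\pi(Q)\le\gamma\phi_k\}$. This set is convex and closed by (a) and (b). It therefore contains their limit $Q^\pi$ and their weighted average $Q_{k+1}-\epsilon_{k+1}$. For the limit, which satisfies $B_\pi Q^\pi=Q^\pi\le Q^*$, this means

$$(1-\gamma)\|Q^*-Q^{\pi_{k+1}}\|_\infty=\Phi_\pi(Q^\pi)\le\gamma\phi_k. \tag{5}$$

For the average, using (c) and then (b), it gives

$$\phi_{k+1}\le\Phi_\pi(Q_{k+1})\le\Phi_\pi(Q_{k+1}-\epsilon_{k+1})+2\epsilon\le\gamma\phi_k+2\epsilon. \tag{6}$$

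Hence $\limsup_k\phi_k\le2\epsilon/(1-\gamma)$, and Equation 5 proves the theorem. $\blacksquare$

## Remarks

**A bound after $k$ iterations.** Since $\Phi_{\pi^*}(Q^*)=0$, properties (c) and (b) give $\phi_0\le\Phi_{\pi^*}(Q_0)\le2\|Q^*-Q_0\|_\infty$. Equations 5 and 6 then show that, for $k\ge1$,

$$\|Q^*-Q^{\pi_k}\|_\infty\le\frac{2(\gamma-\gamma^k)}{(1-\gamma)^2}\,\epsilon+\frac{2\gamma^k}{1-\gamma}\|Q^*-Q_0\|_\infty .$$

For a single nonzero weight, this estimate is contained in Scherrer et al. (2012, Equation 17). Here the weights are arbitrary. They may even change with $k$, because the proof treats each iteration separately.

**Origin of the potential.** The two terms of $\Phi_\pi$ correspond to the distance to the optimum and the Bellman error, which Scherrer and Thiery (2010) bound separately. With $\Delta=\max(Q-B_\pi Q)/(1-\gamma)$, one has $\Phi_\pi(Q)=(1-\gamma)\max\big(Q^*-(Q-\Delta)\big)$. The vector $Q-\Delta$ is a classical lower bound on $Q^\pi$, of the type introduced by MacQueen (1966). Bertsekas and Tsitsiklis (1996, Chapter 2) apply such a shift to the initialization of the exact algorithm, and it appears in the initial-condition term of Efroni et al. (2019). These shift arguments suggested our potential. A potential and a Bellman-violation correction are also used by Chen et al. (2026) for a different algorithm, regularized policy mirror descent. The contribution of this note is the observation that the sublevel sets of $\Phi_\pi$ are convex and stable under $B_\pi$, so that one inclusion controls both the next iterate and the loss of the policy.

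## References

Bertsekas, D. P. (2018). *Abstract Dynamic Programming* (2nd ed.). Athena Scientific.

Bertsekas, D. P. and J. N. Tsitsiklis (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Chen, Q., W. Li, Y. Sun, and K. Wei (2026). Fast regularized policy mirror descent with one-step TD updates. arXiv:2609.39837.

Efroni, Y., G. Dalal, B. Scherrer, and S. Mannor (2018). Beyond the one-step greedy approach in reinforcement learning. In *ICML'18*. arXiv:1802.03654.

Efroni, Y., G. Dalal, B. Scherrer, and S. Mannor (2019). How to combine tree-search methods in reinforcement learning. In *AAAI'19*. arXiv:1809.01843.

MacQueen, J. (1966). A modified dynamic programming method for Markovian decision problems. *Journal of Mathematical Analysis and Applications 14*, 38–43.

Scherrer, B., V. Gabillon, M. Ghavamzadeh, and M. Geist (2012). Approximate modified policy iteration. In *ICML'12*. arXiv:1205.3054.

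Scherrer, B. and C. Thiery (2010). Performance bound for approximate optimistic policy iteration. Technical report, INRIA.

Thiery, C. and B. Scherrer (2010). Least-squares λ policy iteration: Bias-variance trade-off in control problems. In *ICML'10*.
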